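\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper, hscale=0.75, vscale=0.79]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\loss}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amin}{\underline{a}}
\newcommand{\amax}{\overline{a}}
\newcommand{\kmax}{\overline{\kappa}}
\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\mloc}{M}
\DeclareMathOperator{\reg}{Reg}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\textbf{The price of a joint objective:\\ sharp limits for threshold surrogates of smooth M-locations}}
\author{Claude}
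\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold risks replace the bi-level problem of minimizing an M-location of the loss by one expectation, minimized jointly over the candidate and a threshold. We determine how much fidelity to the M-location any replacement of this kind must give up. We consider smooth dispersions with positive second derivative, and convex, uniformly integrable classes of loss distributions. If the criterion is scaled to unit range and minimized to tolerance $\delta$, the best worst-case excess M-location is $(C_{\ast}+o(1))/\log(1/\delta)$, however many thresholds are used. The constant $C_{\ast}$ is an explicit integral involving Specht's ratio. For bounded losses it is positive under every convex Barron dispersion except the quadratic. Whenever it is positive, deterministic schemes that choose their objectives adaptively need $\Theta(1+\log(1/\eps)/\log\log(1/\delta))$ solver calls to reach a small excess $\eps$, for $\delta\leq\eps^{2}$. The obstruction disappears if the integrand may use two independent losses: the M-location is then exactly a joint minimum.
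\end{abstract}

\tableofcontents

\section{Introduction}

What does a learner lose by replacing a nested objective with a joint one? Suppose that a candidate $h$ incurs a random loss $\loss(h)$, and that we judge it by the \emph{M-location}
\begin{align}\label{eqn:mloc}
\mloc(h) := \operatorname*{arg\,min}_{\theta\in\RR}\ \exx\rho(\loss(h)-\theta).
\end{align}
The dispersion function $\rho$ sets the sensitivity to each tail, so this one formula covers a range of criteria between the mean and the median. Minimizing it over $h$ is a bi-level problem. To avoid the nesting, Holland \citep{holland2022,holland2023} proposed the \emph{threshold risk} (T-risk)
\begin{align}\label{eqn:trisk}
\eta\theta+\exx\rho(\loss(h)-\theta),
\end{align}
which is minimized jointly in $(h,\theta)$. Being a plain expectation, it can be passed to any stochastic gradient method. The proposal explicitly trades some fidelity to (\ref{eqn:mloc}) for this convenience, but does not say how much has to be traded.

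We answer that question for all objectives of the form
\begin{align}\label{eqn:joint}
(h,\theta)\mapsto \exx S(\loss(h),\theta), \qquad \theta\in\Theta,
\end{align}
where the designer chooses both the integrand $S$ and the set $\Theta$. Throughout, $\rho$ is smooth with $\rho''>0$. Except where stated, the loss distributions lie in a known convex, uniformly integrable class, which may contain heavy-tailed laws. Our contributions are the following.
\begin{itemize}
\item \emph{A sharp limit for one objective.} The best objective (\ref{eqn:joint}), scaled to unit range and solved to tolerance $\delta$, guarantees excess M-location $(C_{\ast}+o(1))/\log(1/\delta)$, with $C_{\ast}$ explicit (Theorem \ref{thm:main}). When $C_{\ast}>0$, excess $\eps$ therefore requires tolerance $\exp(-(C_{\ast}+o(1))/\eps)$. One exponentially discounted threshold attains the limit. In contrast, for bounded losses and non-quadratic convex Barron dispersions, all T-risks have a common positive error floor (Proposition \ref{prop:trisk}).
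\item \emph{The length of the outer loop.} When $C_{\ast}>0$, $\eps$ is small and $\delta\leq\eps^{2}$, the number of adaptively chosen objectives needed by a deterministic scheme is $\Theta(1+\log(1/\eps)/\log\log(1/\delta))$ (Theorem \ref{thm:adaptive}).
\item \emph{A separation between one loss and two.} An integrand that takes two independent losses represents the M-location exactly, and gradient bounds transfer linearly (Theorem \ref{thm:pairs}). With one loss, in the bounded Barron setting above, they transfer at best logarithmically (Corollary \ref{cor:stationary}).
\end{itemize}
We fix notation and discuss earlier work in \S\ref{sec:background}. Single objectives are treated in \S\ref{sec:single}, and consequences for learning algorithms in \S\ref{sec:learning}. All proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Notation}

\paragraph{Distributions and dispersion}
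We write $\exx_{P}$ for expectation when $\loss$ has law $P$, and $[m]$ for the point mass at $m$. A \emph{problem} is a family of losses $(\loss(h))_{h\in\HH}$ whose laws lie in a class $\PP$. A function of $P$ is also written as a function of $h$, through the law of $\loss(h)$. Put $\psi:=\rho'$. Our standing assumptions are:
\begin{itemize}
\item[A1.] $\psi$ is twice continuously differentiable, $\psi(0)=0$, $0<\psi'\leq\amax$, and $|\psi''|\leq K$ on $\RR$.
\item[A2.] $\PP$ is convex and uniformly integrable, and the M-location is not constant on $\PP$.
\end{itemize}
Examples for A2 are the class $\PP_{B}$ of all laws on $[0,B]$, and the class $\{P:\exx_{P}|\loss|^{k}\leq 1\}$ for any $k>1$. Unless otherwise noted, constants depend only on $\rho$ and $\PP$.

The \emph{Barron dispersion} \citep{barron2019} used in \citep{holland2023}, with shape $1\leq\alpha<2$ and scale $\sigma>0$, satisfies
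\begin{align}\label{eqn:barron}
\rho(x)=\frac{2-\alpha}{\alpha}\left((1+u)^{\alpha/2}-1\right),\qquad
\psi'(x)=\frac{1+(\alpha-1)u}{\sigma^{2}(1+u)^{2-\alpha/2}},\qquad u:=\frac{x^{2}}{(2-\alpha)\sigma^{2}}.
\end{align}
It meets A1. The only other convex member of that family is the quadratic, $\alpha=2$.

\paragraph{Slopes}
Define
\begin{align*}
g_{P}(\theta):=\exx_{P}\psi(\loss-\theta),\qquad a_{P}(\theta):=\exx_{P}\psi'(\loss-\theta)=-g_{P}'(\theta).
\end{align*}
Both are affine in $P$. The function $g_{P}$ is strictly decreasing, and $\mloc(P)$ is its zero. We call $a_{P}$ the \emph{slope} of $P$. The extreme slopes at level $m$, and their ratio, are
\begin{align*}
a_{-}(m):=\inf_{P\in\PP:\,\mloc(P)=m}a_{P}(m),\qquad a_{+}(m):=\sup_{P\in\PP:\,\mloc(P)=m}a_{P}(m),\qquad \kappa(m):=\frac{a_{+}(m)}{a_{-}(m)}.
\end{align*}

\begin{lem}[Regularity]\label{lem:basic}
The set $\mloc(\PP)$ is a bounded interval. Denote its closure by $I=[m_{-},m_{+}]$. Then $\amin:=\inf\{a_{P}(\theta):P\in\PP,\ \theta\in I\}$ is positive, and $a_{-}$ and $a_{+}$ are continuous on $(m_{-},m_{+})$.
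\end{lem}
We set $D:=m_{+}-m_{-}$ and $\kmax:=\amax/\amin$.

\subsection{Joint objectives and their regret}

A \emph{joint objective} is a function $S:\RR\times\Theta\to\RR$ such that each $S(\cdot,\theta)$ is integrable under every $P\in\PP$. Its \emph{criterion} is
\begin{align*}
J(P):=\inf_{\theta\in\Theta}\exx_{P}S(\loss,\theta).
\end{align*}
Minimal T-risks, CVaR and all optimized certainty equivalents have this form. As an infimum of affine functions, $J$ is concave in $P$, and this is the only structural property that our lower bounds on regret use. The \emph{regret} of $J$ at tolerance $\delta\geq 0$ is
\begin{align*}
\reg(J;\delta):=\sup\left\{\mloc(P)-\mloc(Q):P,Q\in\PP,\ J(P)\leq J(Q)+\delta\right\}.
\end{align*}
It is the smallest number for which every problem satisfies
\begin{align*}
J(\widehat{h})\leq\inf_{h\in\HH}J(h)+\delta \quad\implies\quad \mloc(\widehat{h})\leq\inf_{h\in\HH}\mloc(h)+\reg(J;\delta).
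\end{align*}
Problems with two candidates show that no smaller number works.

A positive tolerance has meaning only once a scale is fixed. We call $S$ \emph{normalized} if $0\leq J\leq 1$ on $\PP$. On $\PP_{B}$, for example, any $S$ with a finite criterion that is $(1/B)$-Lipschitz in the loss is normalized after adding a constant. We write $\EE_{1}(\delta)$ for the infimum of $\reg(J;\delta)$ over all normalized joint objectives.

\subsection{Closely related work}

Criteria of the form $J$ are known as Bayes risks, and Frongillo and Kash \citep{frongillo2021} study their elicitation complexity. Embrechts, Mao, Wang and Wang \citep{embrechts2021} show that, under their regularity conditions, the entropic risks are the only risk measures that are both elicitable and Bayes risks. M-locations are elicitable, so this is the closest precedent within risk theory.

Asking only that $J$ and $\mloc$ induce the same order leads to the concavification problem of de Finetti and Fenchel; see \citep{connell2017}. It is known that functions with flat, non-parallel level sets cannot be made concave by an increasing transformation \citep{aumann1975,reny2013}, and that convex preferences can nevertheless be approximated by concavifiable ones \citep{kannai1974,mascolell1974}. These two qualitative facts underlie our lower and upper bounds respectively, and we do not claim them. What we add is the optimal rate of approximation, its exact constant, and the adaptive version. We are not aware of earlier results of this quantitative kind. The constant involves the ratio introduced by Specht \citep{specht1960} to reverse the arithmetic--geometric mean inequality.

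The function $\reg(J;\cdot)$ is analogous to the surrogate regret bounds used in classification \citep{bartlett2006}, where polyhedral surrogates give linear bounds and sufficiently curved ones give square-root bounds \citep{waggoner2021}. Osokin, Bach and Lacoste-Julien \citep{osokin2017} emphasize that such bounds must be normalized before they are compared.

Finally, $\inf_{h}\mloc(h)$ is the root of $\theta\mapsto\inf_{h}\exx\psi(\loss(h)-\theta)$. Root finding of this kind is the basis of Dinkelbach's method for ratios \citep{dinkelbach1967,dadush2020}, and minimax bounds for such parametric queries appear in \citep{roots2026}. Each of those queries fixes the threshold. Ours may optimize over arbitrarily many thresholds, and a single exact answer would give any desired accuracy. Lower bounds for parametric queries therefore do not apply here.

\section{Fidelity of a single objective}\label{sec:single}

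\subsection{T-risks and discounted thresholds}

Consider (\ref{eqn:trisk}) with any weight $\eta$ and any dispersion, possibly different from the one that defines $\mloc$. If its criterion is finite, then $J([m])=\eta m+J([0])$. This alone causes an error floor, even under exact minimization.

\begin{prop}[Error floors]\label{prop:trisk}
Let $\mloc$ be defined by the Barron dispersion with $1\leq\alpha<2$.
\begin{itemize}
\item[(i)] There is $\eps_{0}>0$, depending only on $(\alpha,\sigma,B)$, such that $\reg(J;0)\geq\eps_{0}$ for every concave $J:\PP_{B}\to\RR$ for which $m\mapsto J([m])$ is affine. For $\alpha=1$, one can take $\eps_{0}=(1/2-o(1))B$ as $B/\sigma\to\infty$.
\item[(ii)] On the class of all finitely supported laws, which violates A2, every real-valued concave $J$ has $\reg(J;0)=\infty$.
\end{itemize}
\end{prop}

Part (ii) shows that some restriction on the tails is needed. Under A2, the floor in part (i) can be removed by discounting large thresholds. For $\lambda>0$ and $s\in I$, let
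\begin{align}\label{eqn:discount}
S_{\lambda,s}(x,\theta):=\mathrm{e}^{-\lambda(\theta-s)}\left(\frac{\lambda}{\amin}\,\psi(x-\theta)-1\right),\qquad \theta\in[s,m_{+}].
\end{align}

\begin{prop}[Discounted thresholds]\label{prop:discount}
For every $P\in\PP$ with $\mloc(P)\geq s$, the criterion $J$ of (\ref{eqn:discount}) satisfies
\begin{align*}
\mathrm{e}^{-\lambda(\mloc(P)-s)}\leq -J(P)\leq\kmax\,\mathrm{e}^{-\lambda(\mloc(P)-s)}.
\end{align*}
In particular, for $s=m_{-}$ we have $\reg(J;0)\leq(\log\kmax)/\lambda$.
\end{prop}

Exact minimizers can thus be made as faithful as we like. The cost is that the criterion is exponentially flat over most of $I$. We show next that this cost cannot be avoided.

\subsection{The sharp tradeoff}

Let $\varphi(u):=u-1-\log u$. The logarithm of Specht's ratio is
\begin{align*}
\Gamma(\kappa):=\varphi\left(\frac{\log\kappa}{\kappa-1}\right)=\log\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{\mathrm{e}\log\kappa}\quad(\kappa>1),\qquad \Gamma(1):=0.
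\end{align*}
It is continuous on $[1,\infty)$, positive for $\kappa>1$, and asymptotic to $\log\kappa$ as $\kappa\to\infty$.

\begin{thm}[Fidelity and tolerance]\label{thm:main}
Under A1 and A2,
\begin{align*}
\lim_{\delta\to 0_{+}}\EE_{1}(\delta)\log(1/\delta)=C_{\ast}:=\int_{m_{-}}^{m_{+}}\Gamma(\kappa(m))\,\mathrm{d}m.
\end{align*}
The lower bound holds uniformly over all concave $J:\PP\to[0,1]$. The upper bound is attained by objectives with one scalar threshold that satisfy $0\leq\exx_{P}S(\loss,\theta)\leq 1$ for all $P$ and $\theta$.
\end{thm}

The lower bound comes from mixing two laws. Take a law of small slope located just above $m$, and a law of large slope located just below $m$. The second pulls harder, so the M-location of their mixture lies below the corresponding average of their M-locations. A concave criterion must still give the mixture at least the average of their scores. To rank laws correctly at resolution $\eps$, it has to flatten at an average rate of $\Gamma(\kappa(m))$, on the logarithmic scale, per step of length $\eps$. Adding these steps across $I$ gives the exponent $C_{\ast}/\eps$.

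\subsection{The constant for Barron dispersions}

For the quadratic, all slopes are equal and $C_{\ast}=0$, as one expects when $\mloc$ is the mean. The other convex shapes behave differently.

\begin{cor}\label{cor:barron}
For the Barron dispersion with $1\leq\alpha<2$, we have $C_{\ast}>0$ on $\PP_{B}$ and on $\{P:\exx_{P}|\loss|^{k}\leq 1\}$, $k>1$. On $\PP_{B}$, with $\alpha$ fixed and $B/\sigma\to\infty$,
\begin{align*}
C_{\ast}=(\beta+o(1))\,B\log(B/\sigma),\qquad \beta:=\begin{cases}3,&\alpha=1,\\ 2-\alpha,&1<\alpha<2.\end{cases}
\end{align*}
\end{cor}

\section{Learning algorithm analysis}\label{sec:learning}

\subsection{Adaptive sequences of objectives}

One response to Theorem \ref{thm:main} is to train several times and redesign the objective in between. An \emph{$r$-round scheme} knows $\rho$ and $\PP$, and accesses the problem only through a solver. In round $j\leq r$, it submits a normalized joint objective with criterion $J_{j}$, chosen deterministically from the earlier answers. The solver returns any $h_{j}$ with $J_{j}(h_{j})\leq\inf_{h}J_{j}(h)+\delta$, together with the full law of $\loss(h_{j})$. The scheme outputs one of the returned candidates.

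Let $\EE_{r}(\delta)$ be the infimum over schemes of the worst-case excess M-location, where the worst case is over problems and valid answers. For $r=1$ this agrees with our earlier definition.

\begin{thm}[Number of solver calls]\label{thm:adaptive}
Assume A1, A2 and $C_{\ast}>0$. There are $c_{1},c_{2},\delta_{0}>0$ such that for all $r\geq 1$ and $0<\delta\leq\delta_{0}$,
\begin{align*}
\left(\frac{c_{1}}{r\log(1/\delta)}\right)^{r}\leq\EE_{r}(\delta)\leq\max\left\{\left(\frac{c_{2}}{\log(1/\delta)}\right)^{r},\sqrt{\delta}\right\}.
\end{align*}
Consequently, as $\eps\to 0$ and uniformly over $0<\delta\leq\eps^{2}$, the least $r$ with $\EE_{r}(\delta)\leq\eps$ satisfies
\begin{align*}
\left(\frac{1}{2}-o(1)\right)\frac{\log(1/\eps)}{\log\log(1/\delta)}\leq r\leq 1+(1+o(1))\frac{\log(1/\eps)}{\log\log(1/\delta)}.
\end{align*}
\end{thm}

If the tolerance is polynomial in $\eps$, no bounded number of joint minimizations suffices. In this sense the outer level of the bi-level problem cannot be removed. The lower bound uses problems with only $r+1$ candidates.

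\subsection{Stationary points}

The convergence guarantee in \citep[Thm.~3]{holland2023} concerns gradient norms, so we also ask what a small gradient of (\ref{eqn:joint}) says about the M-location.

\begin{cor}[Gradients transfer at best logarithmically]\label{cor:stationary}
Fix $B>0$ and a Barron dispersion with $1\leq\alpha<2$. There are $c,c',\delta_{0}>0$ with the following property. Let $\Theta$ be a compact metric space, and let $S:[0,B]\times\Theta\to\RR$ be continuous, continuously differentiable in its first argument, and normalized on $\PP_{B}$. For each $0<\delta\leq\delta_{0}$, there are losses $\loss(h)\in[0,B]$, $h\in[0,2]$, whose first two derivatives in $h$ are bounded by $c'$, a point $h_{0}\in(0,2)$, and an exactly optimal threshold $\theta_{0}$ for $h_{0}$, such that
\begin{align*}
\left|\partial_{h}\exx S(\loss(h_{0}),\theta_{0})\right|\leq 4\delta\qquad\text{and}\qquad|\mloc'(h_{0})|\geq\frac{c}{\log(1/\delta)}.
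\end{align*}
\end{cor}

A gradient bound of order $T^{-1/4}$ for such an objective therefore cannot, by itself, certify an M-location gradient below order $1/\log T$.

\subsection{Exact fidelity from pairs of losses}

An expectation over two independent losses need not be affine in $P$, and this is enough to escape the lower bounds. Our construction applies the exact augmented Lagrangian idea of Di Pillo and Grippo \citep{dipillo1979} to the constraint $g_{P}(\theta)=0$. Squared expectations are written as products over independent draws, as in multi-observation elicitation \citep{casalaina2017}.

For $\theta\in I$ and $w\in[1/\amax,1/\amin]$, and with $\Lambda:=(2+K/\amin)/\amin^{2}$, set
\begin{align*}
S_{2}(x,\widetilde{x};\theta,w):=\theta+w\psi(x-\theta)+\frac{\Lambda}{2}\psi(x-\theta)\psi(\widetilde{x}-\theta)+\frac{1}{2}\bigl(w\psi'(x-\theta)-1\bigr)\bigl(w\psi'(\widetilde{x}-\theta)-1\bigr).
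\end{align*}
Let $F(h;\theta,w)$ be its expectation over two independent copies of $\loss(h)$.

\begin{thm}[Two losses suffice]\label{thm:pairs}
Under A1 and A2, $\min_{\theta,w}F(h;\theta,w)=\mloc(h)$ for every $h$. In particular, a joint $\delta$-minimizer of $F$ has excess M-location at most $\delta$.

Suppose in addition that $\HH\subset\RR^{n}$ is open, that $\loss(\cdot)$ is almost surely continuously differentiable, and that $G:=\exx\sup_{h}\|\nabla\loss(h)\|<\infty$. Then there is a constant $c$ such that, at every admissible $(h,\theta,w)$,
\begin{align*}
\|\nabla\mloc(h)\|\leq\|\nabla_{h}F\|+c\,G\left(|\partial_{\theta}F|+|\partial_{w}F|\right).
\end{align*}
\end{thm}

The function $F$ is bounded by a constant, so normalization only changes $\delta$ to $O(\delta)$. When $C_{\ast}>0$, the required tolerance is thus exponentially small in $1/\eps$ with one loss, and linear in $\eps$ with two.

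\paragraph{Limitations}
Our lower bounds describe what an optimization tolerance can certify. They do not bound sample complexity, or the running time of algorithms that use further structure, such as a method that rescales its steps to undo the discount in (\ref{eqn:discount}). They also say nothing against using the T-risk as a goal in its own right. Theorem \ref{thm:main} is asymptotic in $\delta$. Theorem \ref{thm:adaptive} covers deterministic schemes and leaves a factor of two in the number of rounds. The objective $F$ need not be convex. Barron shapes $\alpha<1$, whose M-locations need not be unique, are outside our scope.

\appendix

\section{Appendix summary}

In \S\ref{sec:supp} we prove the decay estimate behind the lower bounds. The results of the main text are proved in \S\ref{sec:proofs}. Both sections use the elementary identities for Specht's ratio collected in Lemma \ref{lem:specht} of \S\ref{sec:facts}.

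\section{Supplementary lemmas}\label{sec:supp}

Let $0<a<b$, and let $U\subset I$ be a closed interval of positive length. A set $\KK\subset\PP$ is \emph{$(a,b)$-rich on $U$} if for every $m\in U$ it contains laws $A$ and $A'$ with
\begin{align*}
\mloc(A)=\mloc(A')=m,\qquad a_{A}\leq a\ \text{ on }U,\qquad a_{A'}\geq b\ \text{ on }U.
\end{align*}
We call $A$ a \emph{flat witness} and $A'$ a \emph{steep witness} at $m$. Richness implies $b/a\leq\kmax$. It passes to subintervals, and to pairs $(a',b')$ with $a\leq a'<b'\leq b$.

\begin{lem}[Rich intervals]\label{lem:rich}
Let $0<c<C_{\ast}$. There are closed intervals $U_{1},\ldots,U_{N}\subset(m_{-},m_{+})$ with disjoint interiors, and pairs $a_{j}<b_{j}$, such that $\PP$ is $(a_{j},b_{j})$-rich on $U_{j}$ and $\sum_{j}|U_{j}|\,\Gamma(b_{j}/a_{j})>c$.
\end{lem}
\begin{proof}
Choose $[s,t]\subset(m_{-},m_{+})$ with $\int_{s}^{t}\Gamma(\kappa(m))\,\mathrm{d}m>c$, and split it into intervals of equal length $\ell$. For each such interval $U$, put
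\begin{align*}
a:=\max_{U}a_{-}+(K+1)\ell,\qquad b:=\min_{U}a_{+}-(K+1)\ell.
\end{align*}
At each $m\in U$, there are laws with M-location $m$ whose slopes at $m$ are within $\ell$ of $a_{-}(m)$ and of $a_{+}(m)$. Every $a_{P}$ is $K$-Lipschitz, so $\PP$ is $(a,b)$-rich on $U$ whenever $a<b$. By Lemma \ref{lem:basic} and uniform continuity, $\sum_{U}\ell\,\Gamma(\max\{b/a,1\})$ converges to the integral as $\ell\to 0$. Take $\ell$ small and discard the intervals with $a\geq b$, which contribute zero.
\end{proof}

\begin{lem}[Exponential decay]\label{lem:decay}
Let $\KK\subset\PP$ be convex and $(a,b)$-rich on $[s,t]$, and let $\mloc(\KK)$ have length at most $d$. Let $J:\KK\to[0,1]$ be concave, and let $\eps>0$. Suppose that $J(P)\geq J(Q)$ whenever $P,Q\in\KK$ and $\mloc(P)\geq\mloc(Q)+\eps$. With $J^{\ast}:=\sup_{\KK}J$, define the non-increasing function
\begin{align*}
v(m):=\sup\{J^{\ast}-J(P):P\in\KK,\ \mloc(P)\geq m\},\qquad m\in\mloc(\KK).
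\end{align*}
Then
\begin{align*}
v(t)\leq\kmax^{3}\left(1+\frac{\kmax d}{\eps}\right)\exp\left(-\frac{(t-s)\,\Gamma(b/a)}{\eps}\right)v(s).
\end{align*}
\end{lem}
\begin{proof}
Take $\gamma,p,\xi_{+},\xi_{-}$ from Lemma \ref{lem:specht}, and set
\begin{align*}
\lambda:=\gamma/\eps,\qquad x:=(\xi_{+}-\gamma)/\lambda>0,\qquad y:=(\xi_{-}+\gamma)/\lambda>\eps.
\end{align*}
That lemma gives
\begin{align}\label{eqn:harmonic}
p\,\mathrm{e}^{-\lambda x}+(1-p)\mathrm{e}^{\lambda y}=1,\qquad \lambda(x+y+2\eps)=\log(b/a)+2\gamma\leq 3\log\kmax.
\end{align}
If $t-s<x+y+2\eps$, the factor multiplying $v(s)$ in the claim is at least one, and we are done. Otherwise $m_{0}:=t-x-2\eps$ lies in $[s+y,t-x]$.

\emph{Step 1: a mean-value inequality.}
Let $m\in[s+y,t-x]$. Take a flat witness $A$ at $m+x$ and a steep witness $A'$ at $m-y$. Then
\begin{align*}
g_{A}(m-\eps)\leq a(x+\eps)=\frac{a\xi_{+}}{\lambda},\qquad g_{A'}(m-\eps)\leq-b(y-\eps)=-\frac{b\xi_{-}}{\lambda}.
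\end{align*}
Since $pa\xi_{+}=(1-p)b\xi_{-}$, the mixture $Q:=pA+(1-p)A'$ has $g_{Q}(m-\eps)\leq 0$, that is, $\mloc(Q)\leq m-\eps$. Every $P\in\KK$ with $\mloc(P)\geq m$ therefore has $J(P)\geq J(Q)\geq pJ(A)+(1-p)J(A')$. Hence
\begin{align}\label{eqn:subharmonic}
v(m)\leq p\,v(m+x)+(1-p)\,v(m-y).
\end{align}

\emph{Step 2: comparison with an exponential.}
We use the classical martingale argument for ruin probabilities. By (\ref{eqn:harmonic}), the function $f(m):=v(m)-v(s)\mathrm{e}^{-\lambda(m-s-y)}$ also satisfies (\ref{eqn:subharmonic}). Start a random walk at $m_{0}$, with steps $+x$ and $-y$ of probabilities $p$ and $1-p$, and stop it when it leaves $[s+y,t-x]$. It stops almost surely and stays in $[s,t]$, and $f$ along the stopped walk is a bounded submartingale. We have $f\leq 0$ on $[s,s+y)$ and $f\leq v(t-x)$ on $(t-x,t]$. Since $v\geq 0$, optional stopping gives
\begin{align}\label{eqn:stopping}
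v(m_{0})-v(t-x)\leq v(s)\,\mathrm{e}^{-\lambda(m_{0}-s-y)}.
\end{align}

\emph{Step 3: removing the boundary term.}
Let $\tau:=(1+\kmax d/\eps)^{-1}$. Take $A\in\KK$ with $\mloc(A)=m_{0}$, and any $P\in\KK$. The mixture $Q:=(1-\tau)A+\tau P$ satisfies
\begin{align*}
g_{Q}(m_{0}+\eps)\leq-(1-\tau)\amin\,\eps+\tau\amax\,d=0.
\end{align*}
So $\mloc(Q)\leq m_{0}+\eps$, and
\begin{align*}
v(t-x)=v(m_{0}+2\eps)\leq J^{\ast}-J(Q)\leq(1-\tau)v(m_{0})+\tau(J^{\ast}-J(P)).
\end{align*}
Letting $J(P)\to J^{\ast}$ shows that the left side of (\ref{eqn:stopping}) is at least $\tau v(m_{0})\geq\tau v(t)$. By (\ref{eqn:harmonic}), the right side is at most $\kmax^{3}\mathrm{e}^{-\lambda(t-s)}v(s)$.
\end{proof}

\section{Detailed proofs}\label{sec:proofs}

\subsection{Regularity and single objectives}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
For $\theta\geq 2$,
\begin{align*}
g_{P}(\theta)\leq\psi(-1)\,P\{\loss\leq\theta/2\}+\amax\exx_{P}(\loss-\theta)_{+}.
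\end{align*}
By uniform integrability, this is negative for all $P\in\PP$ once $\theta$ is large. The same argument applies on the left, so $\mloc$ is well defined and bounded. If $\mloc(Q)<m<\mloc(P)$, then $g_{Q}(m)<0<g_{P}(m)$, and some mixture of $P$ and $Q$ has M-location $m$. Thus $\mloc(\PP)$ is an interval. All laws in $\PP$ give mass at least $1/2$ to one compact set, and $\psi'$ is positive and continuous, so $\amin>0$.

For continuity, fix $[s,t]\subset(m_{-},m_{+})$ and laws $P_{-},P_{+}\in\PP$ with $\mloc(P_{-})<s$ and $\mloc(P_{+})>t$. Let $m,m'\in[s,t]$ and $\mloc(P)=m$. If $m'>m$, then $P':=(1-\tau)P+\tau P_{+}$ has M-location $m'$ for
\begin{align*}
\tau=\frac{|g_{P}(m')|}{|g_{P}(m')|+g_{P_{+}}(m')}\leq\frac{\kmax\,(m'-m)}{\mloc(P_{+})-t}.
\end{align*}
Moreover $|a_{P'}(m')-a_{P}(m)|\leq\tau\amax+K|m'-m|$. If $m'<m$, use $P_{-}$ in the same way. Hence $a_{-}$ and $a_{+}$ are Lipschitz on $[s,t]$.
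\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:discount}]
Let $m:=\mloc(P)$ and $z:=\lambda(\theta-m)$. By the mean value theorem, $-\lambda g_{P}(\theta)/\amin=qz$ for some $q\in[1,\kmax]$. Therefore
\begin{align*}
-\exx_{P}S_{\lambda,s}(\loss,\theta)=\mathrm{e}^{-\lambda(m-s)}\,\mathrm{e}^{-z}(1+qz).
\end{align*}
The factor $\mathrm{e}^{-z}(1+qz)$ equals one at $\theta=m$. By Lemma \ref{lem:specht}(i), it never exceeds $q\mathrm{e}^{1/q-1}\leq\kmax$. This proves the two bounds. For $s=m_{-}$, they show that $J(P)\leq J(Q)$ implies $\mathrm{e}^{\lambda(\mloc(P)-\mloc(Q))}\leq\kmax$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.}
We may assume $C_{\ast}>0$. Fix $0<c<C_{\ast}$, take the intervals of Lemma \ref{lem:rich}, and let $c'>c$ be the sum appearing there. Let $t<m_{+}$ be their rightmost endpoint. Put $\eps:=c/\log(1/\delta)$, with $\delta$ small enough that $t+\eps<m_{+}$.

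Suppose that a concave $J:\PP\to[0,1]$ has $\reg(J;\delta)<\eps$. Then
\begin{align}\label{eqn:margin}
\mloc(P)\geq\mloc(Q)+\eps\quad\implies\quad J(P)>J(Q)+\delta.
\end{align}
Define $v$ as in Lemma \ref{lem:decay}, with $\KK=\PP$. Applying (\ref{eqn:margin}) to laws located at $t+\eps$ and $t$ gives $v(t)>\delta$. Now apply Lemma \ref{lem:decay} on each $U_{j}$, and use the monotonicity of $v$ between these intervals. Since $v\leq 1$, we obtain
\begin{align*}
\delta<\kmax^{3N}\left(1+\frac{\kmax D}{c}\log(1/\delta)\right)^{N}\delta^{c'/c}.
\end{align*}
As $c'/c>1$, this fails for all $\delta$ below a threshold that does not depend on $J$. For those $\delta$ we conclude that $\reg(J;\delta)\geq c/\log(1/\delta)$.

\emph{Upper bound.}
Fix $\zeta>0$. We first choose continuous functions $0<b_{-}<b_{+}$ on $I$ such that
\begin{align}\label{eqn:envelopes}
b_{-}(m)\leq a_{P}(m)\leq b_{+}(m)\ \text{ whenever }\mloc(P)=m,\qquad \int_{I}\Gamma(b_{+}/b_{-})\leq C_{\ast}+\zeta.
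\end{align}
To do so, let $\chi:I\to[0,1]$ be continuous with compact support in $(m_{-},m_{+})$, let $\zeta'>0$, and set $b_{-}:=\chi a_{-}+(1-\chi)\amin$ and $b_{+}:=\chi a_{+}+(1-\chi)\amax+\zeta'$. The first condition holds. By bounded convergence, the integral tends to $C_{\ast}$ as $\chi\to 1$ on $(m_{-},m_{+})$ and $\zeta'\to 0$, so the second can be arranged too.

Let $\gamma(\theta)$ and $\omega(\theta)$ be the quantities of Lemma \ref{lem:specht} for the pair $(b_{-}(\theta),b_{+}(\theta))$. Both are continuous and positive on $I$. For $0<\eps\leq 1$ and $\theta\in I$, define
\begin{align*}
\lambda(\theta):=\frac{\gamma(\theta)+\zeta}{\eps},\qquad W(\theta):=\exp\left(-\int_{m_{-}}^{\theta}\lambda\right),\qquad S(x,\theta):=W(\theta)\left(\frac{\lambda(\theta)}{\omega(\theta)}\,\psi(x-\theta)-1\right).
\end{align*}
Let $J$ be the criterion of $S$. We claim that for all sufficiently small $\eps$, every $P\in\PP$ with $\mloc(P)=m$ satisfies
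\begin{align}\label{eqn:sandwich}
W(m)\leq-J(P)\leq W(m)\,\mathrm{e}^{\gamma(m)+\zeta/3}.
\end{align}
The first inequality follows by taking $\theta=m$. For $\theta\neq m$, let $z:=\int_{m}^{\theta}\lambda$, and write $\langle\cdot\rangle$ for the average over the interval between $m$ and $\theta$. Then
\begin{align*}
-\exx_{P}S(\loss,\theta)=W(m)\,\mathrm{e}^{-z}(1+qz),\qquad q:=\frac{\lambda(\theta)}{\langle\lambda\rangle}\cdot\frac{\langle a_{P}\rangle}{\omega(\theta)}.
\end{align*}
The number $q$ lies in a compact subset of $(0,\infty)$ that does not depend on $\eps$, $P$ or $\theta$. Hence there is $z_{0}$, also independent of these, such that $\mathrm{e}^{-z}(1+qz)\leq 1$ when $|z|\geq z_{0}$. When $|z|<z_{0}$, we have $|\theta-m|\leq z_{0}\eps/\zeta$. Uniform continuity of $\gamma$ and $\omega$, and the Lipschitz bound on $a_{P}$, then give $q=a_{P}(m)/\omega(m)+o(1)$ uniformly as $\eps\to 0$. By Lemma \ref{lem:specht} and (\ref{eqn:envelopes}),
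\begin{align*}
\mathrm{e}^{-z}(1+qz)\leq\mathrm{e}^{\varphi(1/q)}\leq\mathrm{e}^{\gamma(m)+o(1)}.
\end{align*}
This proves (\ref{eqn:sandwich}).

Now let $\mloc(P)=m$ and $\mloc(Q)=m'\leq m-\eps$. For small $\eps$, uniform continuity gives $\int_{m-\eps}^{m}\lambda\geq\gamma(m)+2\zeta/3$. By (\ref{eqn:sandwich}),
\begin{align*}
J(P)-J(Q)\geq W(m')\left(1-\mathrm{e}^{-\zeta/3}\right)\geq\left(1-\mathrm{e}^{-\zeta/3}\right)\exp\left(-\frac{C_{\ast}+\zeta(1+D)}{\eps}\right).
\end{align*}
We also have $|\exx_{P}S(\loss,\theta)|\leq c_{\zeta}/\eps$, with $c_{\zeta}$ independent of $\eps$, $P$ and $\theta$. So the objective $1/2+\eps S/(2c_{\zeta})$ has all its expectations in $[0,1]$. Take $\eps=c/\log(1/\delta)$ with any $c>C_{\ast}+\zeta(1+D)$. For small $\delta$, the criterion of this rescaled objective satisfies (\ref{eqn:margin}), and its regret is at most $\eps$. Letting $\zeta\to 0$ completes the proof.
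\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:barron}]
By (\ref{eqn:barron}), $\psi'(x)<\psi'(0)$ for $x\neq 0$. So the point mass $[m]$ has a strictly larger slope at $m$ than a symmetric two-point law centered at $m$. Each of the two classes contains such a pair at an interior level $m$. Continuity of $\kappa$ then gives $C_{\ast}>0$.

Also by (\ref{eqn:barron}), $\psi'(x)/\psi'(0)$ lies between two positive multiples of $(1+|x|/\sigma)^{-\beta}$, with factors depending only on $\alpha$. On $\PP_{B}$, fix $m=tB$ with $0<t<1$. We have $a_{+}(m)=\psi'(0)$ and $a_{-}(m)\geq\min_{|x|\leq B}\psi'(x)$. Some law on $\{0,B\}$ has M-location $m$, which gives $a_{-}(m)\leq\max\{\psi'(m),\psi'(B-m)\}$. Thus
\begin{align*}
c\left(1+\min\{t,1-t\}B/\sigma\right)^{\beta}\leq\kappa(tB)\leq c'(1+B/\sigma)^{\beta},
\end{align*}
where $c,c'>0$ depend only on $\alpha$. Since $\Gamma(\kappa)\leq\log\kappa$ and $\Gamma(\kappa)\sim\log\kappa$, the ratio $\Gamma(\kappa(tB))/\log(B/\sigma)$ converges boundedly to $\beta$. Integrating over $t$ gives the result.
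\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trisk}]
(i) If $m\mapsto J([m])$ is non-increasing, then $\reg(J;0)=B$. Otherwise, an increasing affine change lets us assume $J([m])=m$.

By Corollary \ref{cor:barron} and Lemma \ref{lem:rich}, $\PP_{B}$ is $(a,b)$-rich on some $[s,t]\subset(0,B)$. Take a flat witness $A$ at $t$ and a steep witness $A'$ at $s$, and put $Q:=(A+A')/2$. Then $g_{Q}((s+t)/2)\leq(a-b)(t-s)/4<0$. Hence $\Delta:=(s+t)/2-\mloc(Q)$ is positive, and $\mloc(Q)\in[s,t]$.

Let $\eps_{0}:=\min\{s,B-t,\Delta/2\}$, and suppose that $\reg(J;0)<\eps_{0}$. Comparing $P$ with the point masses at $\mloc(P)\pm\eps_{0}$ gives $|J(P)-\mloc(P)|<\eps_{0}$ for each $P\in\{A,A',Q\}$. Concavity of $J$ then yields $\Delta<2\eps_{0}$, a contradiction.

For $\alpha=1$, rescale so that $B=1$ and $\sigma\to 0$. Then $\sigma\psi(x)=x/\sqrt{\sigma^{2}+x^{2}}$ tends to the sign of $x$. Fix $0<\zeta<1/2$, and let $A$ and $Q$ be the Bernoulli laws with means $1/2+\zeta$ and $1/2-\zeta$. We have $\mloc(A)\to 1$ and $\mloc(Q)\to 0$. Also $Q=pA+(1-p)[0]$ with $p=(1-2\zeta)/(1+2\zeta)$, so $J(Q)\geq pJ(A)$. If $J(A)\leq 1/2$, comparison with $[1/2]$ gives $\reg(J;0)\geq\mloc(A)-1/2$. Otherwise $J(Q)\geq p/2$, and comparison with $[p/2]$ gives $\reg(J;0)\geq p/2-\mloc(Q)$. Let $\sigma\to 0$ and then $\zeta\to 0$.

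(ii) Suppose that $\reg(J;0)<\eps<\infty$. Let $A_{n}$ be uniform on $\{3\eps-n,3\eps+n\}$, so that $\mloc(A_{n})=3\eps$. Since $\psi$ is odd and $\psi'$ vanishes at infinity,
\begin{align*}
0<g_{A_{n}}(0)=\tfrac{1}{2}\left(\psi(n+3\eps)-\psi(n-3\eps)\right)\to 0.
\end{align*}
Hence there are $\tau_{n}\to 0$ for which $Q_{n}:=(1-\tau_{n})A_{n}+\tau_{n}[-1]$ has M-location zero. The regret bound and concavity give
\begin{align*}
J([\eps])>J(Q_{n})\geq(1-\tau_{n})J(A_{n})+\tau_{n}J([-1])\geq(1-\tau_{n})J([2\eps])+\tau_{n}J([-1]).
\end{align*}
In the limit $J([\eps])\geq J([2\eps])$, so $\reg(J;0)\geq\eps$, a contradiction.
\end{proof}

\subsection{Adaptive schemes}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Write $L:=\log(1/\delta)$.

\emph{Upper bound.}
Let $m^{\ast}:=\inf_{h}\mloc(h)$. The scheme maintains $s\in I$ and $\ell>0$ with $m^{\ast}\in[s,s+\ell]$, starting from $s=m_{-}$ and $\ell=D$. While $\ell\geq\sqrt{\delta}$, it sets $\lambda:=L/(4\ell)$ and submits
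\begin{align*}
\frac{1}{2}+\frac{S_{\lambda,s}}{2(1+\lambda\kmax D)}.
\end{align*}
This is normalized, because $|\exx_{P}S_{\lambda,s}(\loss,\theta)|\leq 1+\lambda\kmax D$ for all $P\in\PP$. The answer $\widehat{h}$ minimizes the criterion of $S_{\lambda,s}$ to tolerance $\delta':=2(1+\lambda\kmax D)\delta$. For small $\delta_{0}$,
\begin{align*}
\delta'\leq 2\delta+\tfrac{1}{2}\kmax DL\sqrt{\delta}\leq\tfrac{1}{2}\delta^{1/4}\leq\tfrac{1}{2}\mathrm{e}^{-\lambda(m^{\ast}-s)}.
\end{align*}
Every candidate has M-location at least $s$, so Proposition \ref{prop:discount} gives
\begin{align*}
\kmax\,\mathrm{e}^{-\lambda(\mloc(\widehat{h})-s)}\geq\mathrm{e}^{-\lambda(m^{\ast}-s)}-\delta'\geq\tfrac{1}{2}\mathrm{e}^{-\lambda(m^{\ast}-s)}.
\end{align*}
Therefore $\mloc(\widehat{h})-m^{\ast}\leq\ell':=4\log(2\kmax)\,\ell/L$. The scheme continues with $\ell'$ in place of $\ell$ and $\max\{m_{-},\mloc(\widehat{h})-\ell'\}$ in place of $s$. It outputs its last answer after $r$ rounds, or earlier if $\ell$ falls below $\sqrt{\delta}$. This proves the bound with $c_{2}=4\log(2\kmax)\max\{1,D\}$.

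\emph{Lower bound.}
By Lemma \ref{lem:rich}, $\PP$ is $(a,b)$-rich on some interval $U_{0}$. Put
\begin{align*}
\tau:=\frac{b-a}{4r\amax},\qquad a_{j}:=a+j\tau\amax,\qquad b_{j}:=b-j\tau\amax,\qquad \gamma:=\Gamma(b_{r}/a_{r}).
\end{align*}
The pair $a_{r}<b_{r}$ does not depend on $r$, so neither does $\gamma>0$. Let $\KK_{0}:=\{P\in\PP:\mloc(P)\in U_{0}\}$. This set is convex, because $\mloc(P)\in[s,t]$ is equivalent to the affine constraints $g_{P}(s)\geq 0\geq g_{P}(t)$.

Given the criterion $J_{j}$ of round $j$, we will construct a law $P_{j}\in\KK_{j-1}$, a convex set $\KK_{j}\subset\KK_{j-1}$ and a closed interval $U_{j}\subset U_{j-1}$ with three properties:
\begin{itemize}
\item[(a)] $\mloc(\KK_{j})=U_{j}$, and $\KK_{j}$ is $(a_{j},b_{j})$-rich on $U_{j}$;
\item[(b)] $\mloc(P_{j})=\max U_{j}$, and $J_{j}\geq J_{j}(P_{j})-\delta$ on $\KK_{j}$;
\item[(c)] $|U_{j}|=|U_{j-1}|\,\tau\gamma/(4\kmax L)$.
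\end{itemize}
Property (a) holds for $j=0$. For the inductive step, write $U_{j-1}=[s,s+\ell]$ and $\eps:=\gamma\ell/(4L)$. For small $\delta_{0}$ we have $\eps\leq\ell/2$.

We first show that there are $P,Q\in\KK_{j-1}$ with
\begin{align}\label{eqn:inversion}
\mloc(P)\geq\mloc(Q)+\eps\qquad\text{and}\qquad J_{j}(P)\leq J_{j}(Q)+\delta.
\end{align}
If not, then $J_{j}$ satisfies (\ref{eqn:margin}) on $\KK_{j-1}$. Apply Lemma \ref{lem:decay} on $[s,s+\ell/2]$, with the pair $(a_{r},b_{r})$ and $d=\ell$. Comparing laws located at $s+\ell/2$ and $s+\ell$, we obtain
\begin{align*}
\delta<v(s+\ell/2)\leq\kmax^{3}\left(1+4\kmax L/\gamma\right)\delta^{2}.
\end{align*}
This is false for $\delta\leq\delta_{0}$, where $\delta_{0}$ does not depend on $j$, $r$ or $\ell$. So (\ref{eqn:inversion}) holds.

Let $m:=\mloc(P)$, and take witnesses $A,A'\in\KK_{j-1}$ at $m$ for the pair $(a_{j-1},b_{j-1})$. Let $P_{j}$ minimize $J_{j}$ over $\{P,A,A'\}$. With $\ell':=\tau\eps/\kmax<\eps$, define
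\begin{align*}
U_{j}:=[m-\ell',m],\qquad \KK_{j}:=\left\{R\in\operatorname{conv}\{A,A',Q\}:\mloc(R)\in U_{j}\right\}.
\end{align*}
Then $U_{j}\subset[\mloc(Q),m]\subset U_{j-1}$, and (c) holds. The inequality $J_{j}\geq J_{j}(P_{j})-\delta$ holds at $A$, $A'$ and $Q$, so concavity gives (b).

For (a), let $m'\in U_{j}$. We have $0\leq g_{A}(m')\leq\amax\ell'$ and $g_{Q}(m')\leq-\amin(\eps-\ell')$. Hence $(1-\tau')A+\tau'Q$ has M-location $m'$ for some
\begin{align*}
0\leq\tau'\leq\frac{\amax\ell'}{\amax\ell'+\amin(\eps-\ell')}\leq\frac{\kmax\ell'}{\eps}=\tau.
\end{align*}
The slope of this mixture differs from that of $A$ by at most $\tau\amax$, so it is a flat witness at $m'$ for $(a_{j},b_{j})$. The same argument with $A'$ gives a steep witness. This completes the construction.

In round $j$, the solver returns a minimizer of $J_{j}$ among $P_{1},\ldots,P_{j}$. After round $r$, choose $P_{r+1}\in\KK_{r}$ with $\mloc(P_{r+1})=\min U_{r}$, and consider the problem with laws $P_{1},\ldots,P_{r+1}$. For $i>j$ we have $P_{i}\in\KK_{j}$, so by (b) every answer is valid for this fixed problem. Since the scheme is deterministic, it makes the same queries on this problem when given these answers. Every returned candidate has M-location at least $\max U_{r}$. The excess is therefore at least
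\begin{align*}
|U_{r}|=|U_{0}|\left(\frac{(b-a)\gamma}{16\,\amax\,\kmax\,rL}\right)^{r},
\end{align*}
which gives the lower bound after absorbing $\min\{1,|U_{0}|\}$ into $c_{1}$.

\emph{Number of rounds.}
Now let $\eps$ be the target excess, with $\delta\leq\eps^{2}$. By the upper bound, the least sufficient $r$ is at most $\lceil\log(1/\eps)/\log(L/c_{2})\rceil$. For small $\eps$ this is at most $L$. The lower bound then gives $\eps\geq(c_{1}/L^{2})^{r}$, so $r\geq\log(1/\eps)/\log(L^{2}/c_{1})$.
\end{proof}

\subsection{Stationary points and pairs}

\begin{proof}[Proof of Corollary \ref{cor:stationary}]
Let $P_{2}$ maximize $J$, to within $\delta$, over the laws on $[B/3,2B/3]$. Since $\rho$ is even, the reflection $x\mapsto B-x$ lets us assume $\mloc(P_{2})\geq B/2$.

Apply Theorem \ref{thm:main} to the class of laws on $[B/3,5B/12]$. Its constant is positive, by Corollary \ref{cor:barron} and translation. For a suitable $c>0$ and small $\delta$, with $\eps:=c/\log(1/\delta)\leq B/12$, this class contains $P_{0},P_{1}$ with $\mloc(P_{1})\geq\mloc(P_{0})+\eps$ and $J(P_{1})\leq J(P_{0})+\delta$. Writing $m_{i}:=\mloc(P_{i})$, we have
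\begin{align}\label{eqn:three}
m_{0}+\eps\leq m_{1}\leq m_{2}-\eps,\qquad J(P_{1})\leq\min\{J(P_{0}),J(P_{2})\}+\delta.
\end{align}

Take $\loss_{i}\sim P_{i}$ on one probability space. Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $h\in[0,2]$, set
\begin{align*}
\mathsf{Z}(h)&:=\loss_{0}+\chi(h)(\loss_{1}-\loss_{0})+\chi(h-1)(\loss_{2}-\loss_{1}),\\
\mu(h)&:=m_{0}+\eps h+\chi(h)(m_{1}-m_{0}-\eps)+\chi(h-1)(m_{2}-m_{1}-\eps),\\
\loss(h)&:=\mathsf{Z}(h)-\mloc(\mathsf{Z}(h))+\mu(h).
\end{align*}
Each of $\mathsf{Z}(h)$, $\mloc(\mathsf{Z}(h))$ and $\mu(h)$ lies in $[B/3,2B/3]$, so $\loss(h)\in[0,B]$. By A1 and the implicit function theorem, the first two derivatives of $\mloc(\mathsf{Z}(h))$, and hence those of $\loss(h)$, are bounded in terms of $\rho$ and $B$. Also $\loss(i)=\loss_{i}$ for $i=0,1,2$, and $\mloc(h)=\mu(h)$ has derivative at least $\eps$ everywhere.

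The function $h\mapsto J(h)+2\delta(h-1)^{2}$ is continuous. By (\ref{eqn:three}), it attains its minimum at some $h_{0}\in(0,2)$. Let $\theta_{0}$ be an optimal threshold at $h_{0}$, which exists by compactness. Then $h_{0}$ also minimizes $h\mapsto\exx S(\loss(h),\theta_{0})+2\delta(h-1)^{2}$. Setting the derivative to zero gives the bound $4\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Let $P$ be the law of $\loss(h)$. Write $m:=\mloc(P)$, $g:=g_{P}(\theta)$, $a:=a_{P}(\theta)$ and $z:=wa-1$. By independence,
\begin{align*}
F=\theta+wg+\frac{\Lambda}{2}g^{2}+\frac{z^{2}}{2}=\left(\theta+\frac{g}{a}\right)+\frac{zg}{a}+\frac{\Lambda}{2}g^{2}+\frac{z^{2}}{2}.
\end{align*}
Taylor's theorem gives $|g+a(\theta-m)|\leq K(\theta-m)^{2}/2$, and we have $|\theta-m|\leq|g|/\amin$. Thus $\theta+g/a\geq m-Kg^{2}/(2\amin^{3})$. Also $|zg/a|\leq z^{2}/4+g^{2}/\amin^{2}$. By the choice of $\Lambda$, it follows that $F\geq m+z^{2}/4$. At $\theta=m$ and $w=1/a_{P}(m)$ we have $F=m$, which proves the first claim.

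For the second claim, differentiation gives
\begin{align*}
\partial_{w}F=g+az,\qquad \partial_{\theta}F+\Lambda a\,\partial_{w}F=z\left(\Lambda a^{2}-1+w\,a_{P}'(\theta)\right).
\end{align*}
The last bracket is at least $\Lambda\amin^{2}-1-K/\amin=1$. Hence
\begin{align}\label{eqn:residuals}
|z|\leq|\partial_{\theta}F|+\Lambda\amax\,|\partial_{w}F|,\qquad |g|\leq|\partial_{w}F|+\amax\,|z|.
\end{align}
Dominated convergence and the implicit function theorem give
\begin{align*}
\nabla_{h}F&=(w+\Lambda g)\exx[\psi'(\loss-\theta)\nabla\loss]+zw\exx[\psi''(\loss-\theta)\nabla\loss],\\
\nabla\mloc(h)&=\exx[\psi'(\loss-m)\nabla\loss]\,/\,a_{P}(m).
\end{align*}
We have $|\psi'(\loss-\theta)-\psi'(\loss-m)|\leq K|g|/\amin$ and $|w-1/a_{P}(m)|\leq|z|/\amin+K|g|/\amin^{3}$. Therefore $\|\nabla_{h}F-\nabla\mloc(h)\|$ is at most a constant times $G(|g|+|z|)$. Combining this with (\ref{eqn:residuals}) finishes the proof.
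\end{proof}

\section{Additional technical facts}\label{sec:facts}

\begin{lem}[Identities for Specht's ratio]\label{lem:specht}\leavevmode
\begin{itemize}
\item[(i)] For $q>0$, we have $\max_{z\in\RR}\mathrm{e}^{-z}(1+qz)=q\mathrm{e}^{1/q-1}=\mathrm{e}^{\varphi(1/q)}$.
\item[(ii)] For $0<a<b$, put
\begin{align*}
\gamma:=\Gamma(b/a),\quad \omega:=\frac{ab\log(b/a)}{b-a},\quad p:=\frac{b-\omega}{b-a},\quad \xi_{+}:=\frac{\omega}{a}-1,\quad \xi_{-}:=1-\frac{\omega}{b}.
\end{align*}
Then $0<p<1$, $\xi_{-}>0$, $0<\gamma<\xi_{+}$, and $\varphi(\omega/u)\leq\gamma$ for all $u\in[a,b]$. Moreover,
\begin{align*}
\xi_{+}+\xi_{-}=\log(b/a),\qquad pa\xi_{+}=(1-p)b\xi_{-},\qquad p\,\mathrm{e}^{-\xi_{+}}+(1-p)\mathrm{e}^{\xi_{-}}=\mathrm{e}^{-\gamma}.
\end{align*}
In particular, $\gamma<\log(b/a)$.
\end{itemize}
\end{lem}
\begin{proof}
For (i), the derivative changes sign once, from positive to negative, at $z=1-1/q$.

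For (ii), the inequalities $1-a/b<\log(b/a)<b/a-1$ give $a<\omega<b$. Hence $0<p<1$ and $\xi_{\pm}>0$. Direct computation gives $\xi_{+}+\xi_{-}=\omega/a-\omega/b=\log(b/a)$, and therefore $\varphi(\omega/a)=\varphi(\omega/b)=\gamma>0$. Convexity of $\varphi$ gives the bound for $u\in[a,b]$.

Next, both $pa\xi_{+}$ and $(1-p)b\xi_{-}$ equal $(b-\omega)(\omega-a)/(b-a)$. Finally,
\begin{align*}
\gamma=\xi_{+}-\log(\omega/a)=-\xi_{-}-\log(\omega/b).
\end{align*}
This shows that $\gamma<\xi_{+}$, and that $\mathrm{e}^{-\xi_{+}}=\mathrm{e}^{-\gamma}a/\omega$ and $\mathrm{e}^{\xi_{-}}=\mathrm{e}^{-\gamma}b/\omega$. Since $pa+(1-p)b=\omega$, the last identity follows.
\end{proof}

\end{document}
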